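\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb,times}
\def\N{\mathbb{N}}
\def\L{\mathbf{L}}
\def\Lmin{\mathbf{L}_{\min}}
\def\Lequ{\mathbf{L}_{\mathbf{equ}}}
\def\MA{\mathbf{MA}}
\def\NEC{\mathbf{NEC}}
\def\K{\mathcal{K}}
\def\Fin{\mathbf{Fin}}
\def\New{\mathtt{new}}
\def\Fork{\mathtt{Fork}}
\def\Chain{\mathtt{Chain}}
\def\Twin{\mathtt{Twin}}
\def\lo{\mathtt{lo}}
\def\hi{\mathtt{hi}}
\def\tr{\triangleright}
\begin{document}
\title{Minimal intuitionistic public announcement logics over finite partial orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The intuitionistic public announcement logic $\Lequ$ of Balbiani, van Ditmarsch, Gencer and Lerouvillois is complete for frames whose accessibility relation is an equivalence relation, yet it has no axiom for transitivity.
We show that introspection reappears when the intuitionistic preorder is a finite partial order: $\Lequ$ becomes incomplete, and one new axiom restores completeness.
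More generally, for each class of accessibility relations closed under restrictions and disjoint unions, we axiomatize its logic over finite partial orders.
Continuum many such logics come from classes that all determine $\Lequ$ over arbitrary preorders.
When the relations in the class are reflexive, we characterize finite axiomatizability by announcement-free schemata.
When they are also transitive, we obtain a complete classification in terms of three families of finite frames.
In particular, the $\mathbf{S4}$- and $\mathbf{S5}$-relations need finitely many such schemata, whereas the $\mathbf{S4.3}$-relations need infinitely many.
\end{abstract}

\section{Introduction}
Intuitionistic public announcement logic is usually interpreted in frames $(W,\leq,R)$ where confluence conditions tie the accessibility relation $R$ to the intuitionistic preorder $\leq$~\cite{BG,MPS}.
Balbiani, van Ditmarsch, Gencer and Lerouvillois~\cite{BDGL} remove these conditions by taking a binary modality $\tr$ as primitive.
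They axiomatize the logic $\Lmin$ of all frames and the logic $\Lequ$ of the frames where $R$ is an equivalence relation.
The second axiomatization has an axiom for reflexivity, an axiom for symmetry, and nothing for transitivity.
The explanation lies in its completeness proof, which splits each world into $\leq$-equivalent copies, one for each $R$-edge at that world.
Two alternatives that the agent considers possible are thus never forced into the same equivalence class.

For intuitionistic propositional logic, it is harmless to assume that $\leq$ is a finite partial order.
Here, this assumption rules out the splitting.
We therefore ask: {\em what does a condition on $R$ contribute to the logic when $\leq$ is a finite partial order?}
For equivalence relations, the answer is one more axiom,
\begin{description}
\item[$(\MA6)$] $(A\tr(B\vee(C\tr D)))\wedge((A\tr B)\leftrightarrow(C\tr D))\rightarrow(A\tr B)$.
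\end{description}
Informally, if two pieces of knowledge are bound to be acquired at the same stage, then at a last stage where they are missing, the agent has a counterexample to each of them.
By introspection, these counterexamples are accessible from one another.
Neither finiteness nor antisymmetry of $\leq$ has this effect on its own (Proposition~\ref{p:alone}).

We answer the question for every {\em subframe class}\/ $\K$, i.e.\ every nonempty class of structures $(W,R)$ closed under isomorphisms, restrictions and disjoint unions.
Closure under restrictions keeps announcements inside the class, and the other two closure properties hold for all modally definable classes.
The logic $\Fin(\K)$ of the finite partially ordered frames with $(W,R)\in\K$ records exactly which finite configurations of a world and some of its successors are homomorphic images of configurations in $\K$.
This leads to continuum many logics (Proposition~\ref{p:continuum}), and it turns finite axiomatizability into a problem about graph colourings.
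Throughout, finite axiomatizability means axiomatizability over $\Lmin$ by finitely many announcement-free schemata.

The closest earlier work is~\cite{BDGL}, whose reduction axioms and existence lemma we use.
The modality $\tr$ is the strict implication of Heyting--Lewis logic~\cite{GLP,LV}.
There, frame conditions bear on a relation satisfying ${\leq}\circ R\subseteq R$, whereas our $R$ is independent of $\leq$.
Ding, Holliday and Zhang~\cite{DHZ} determine when introspection axioms matter for the agent-alternating fragments of the classical logics of the modal cube.
Our axioms are modelled on subframe formulas~\cite{Fine} and stable canonical rules~\cite{BBI}, and our use of maximal theories follows Fine~\cite{Fine}.
Chromatic numbers were used against finite axiomatizability by Hughes~\cite{Hughes}; see~\cite{GHV} for Erd\H{o}s graphs in modal logic.

Sections~\ref{s:syntax} and~\ref{s:semantics} fix the language and its interpretation.
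Section~\ref{s:axioms} introduces the axioms and Section~\ref{s:theories} describes their effect on prime theories.
Sections~\ref{s:completeness} and~\ref{s:finite} contain the main results:

\medskip\noindent
{\bf Proposition~\ref{p:complete}.}
For all subframe classes $\K$, $\Fin(\K)$ is equal to the logic $\L(\K)$ axiomatized in Section~\ref{s:axioms}.

\medskip\noindent
{\bf Proposition~\ref{p:concrete}(5).}
If $\K$ is the class of all equivalence relations then $\Fin(\K)$ is the extension of $\Lequ$ by $(\MA6)$.

\medskip\noindent
{\bf Proposition~\ref{p:dichotomy}.}
Let $\K$ be a subframe class of preorders.
Then $\Fin(\K)$ fails to be finitely axiomatizable if and only if $\K$ omits some finite fork and, moreover, contains all finite chains or contains all frames made of a root below two incomparable finite clusters.

\medskip\noindent
Background on intuitionistic and modal logics can be found in~\cite{CZ}, and on public announcements in~\cite{DHK}.

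\section{Syntax}\label{s:syntax}
{\em Formulas}\/ are built from a countably infinite set of atoms $p,q,\ldots$ by the grammar
\[
A::=p\mid\bot\mid\top\mid(A\vee A)\mid(A\wedge A)\mid(A\rightarrow A)\mid(A\tr A)\mid[A]A.
\]
The connectives $\neg$ and $\leftrightarrow$ are defined as usual, and $\square A$ stands for $\top\tr A$.
Empty conjunctions are $\top$ and empty disjunctions are $\bot$.
A formula is {\em modal}\/ if it has no subformula of the form $[A]B$.
An {\em instance}\/ of a modal formula results from uniformly replacing its atoms by arbitrary formulas.

\section{Semantics}\label{s:semantics}
A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation.
A {\em model}\/ $M$ adds a valuation, which makes each atom true on a $\leq$-increasing set.
The propositional connectives have their intuitionistic truth conditions, and
\begin{itemize}
\item $M,s\models A\tr B$ iff, whenever $s\leq t$, $tRu$ and $M,u\models A$, we have $M,u\models B$;
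\item $M,s\models[A]B$ iff, whenever $s\leq t$ and $M,t\models A$, we have $M^{+A},t\models B$,
\end{itemize}
where $M^{+A}$ is the restriction of $M$ to the worlds satisfying $A$.
A formula is {\em valid}\/ in a frame if it is true at all worlds under all valuations.
Truth sets are increasing, so a frame validating a modal formula validates its instances.
A frame is {\em ordered}\/ if $\leq$ is antisymmetric, in which case $<$ denotes the strict part of $\leq$.
It is {\em Noetherian}\/ if it is ordered and has no infinite $<$-ascending sequence.

A {\em digraph}\/ is a nonempty set $X$ with a binary relation $Q$.
We write $Q(x)$ for $\{y: xQy\}$, and we call $r$ a {\em root}\/ if $Q(r)=X$.
A {\em homomorphism}\/ $h:(Y,T)\longrightarrow(X,Q)$ is a function such that $vTv'$ implies $h(v)Qh(v')$.
A {\em subframe class}\/ is a nonempty class $\K$ of digraphs closed under isomorphisms, restrictions to nonempty subsets and disjoint unions.
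It is {\em reflexive}\/ if all its members are.
Let $\Fin(\K)$ be the set of formulas valid in all finite ordered frames $(W,\leq,R)$ with $(W,R)\in\K$.

A {\em star}\/ is a structure $G=(X,Q,r,U)$ where $(X,Q)$ is a finite digraph, $r\in X$, $U\subseteq Q(r)$ and $X=U\cup\{r\}$.
We allow $r\in U$.
The {\em rank}\/ of $G$ is $|U|$.
Each $U'\subseteq U$ determines a {\em substar}\/ with domain $U'\cup\{r\}$, which is {\em proper}\/ if $U'\neq U$.
The star $G$ is {\em $\K$-admissible}\/ if there are $(Y,T)\in\K$, $w\in Y$ and a homomorphism $h:(Y,T)\longrightarrow(X,Q)$ such that
\[
h(w)=r\qquad\text{and}\qquad U\subseteq h(T(w)).
\]
We call $(Y,T,w,h)$ a {\em witness}.
Keeping only $w$ and one preimage in $T(w)$ of each element of $U$, we may assume $|Y|\leq|U|+1$.
In the same way, substars of admissible stars are admissible.
If $\K$ is reflexive then $w$ itself can serve as the preimage of $r$, so that $h$ is bijective.
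Hence:
\begin{description}
\item[$(\ast)$] For reflexive $\K$, the star $(X,Q,r,U)$ is $\K$-admissible iff there is $T\subseteq Q$ such that $(X,T)$ belongs to $\K$ and has root $r$.
\end{description}

\section{Axiomatization}\label{s:axioms}
As in~\cite{BDGL}, a {\em logic}\/ is a set of formulas that contains all instances of intuitionistic propositional theorems and all formulas
\begin{description}
\item[$(\MA1)$] $A\tr A$,
\item[$(\MA2)$] $(A\tr C)\wedge(B\tr C)\rightarrow((A\vee B)\tr C)$,
\item[$(\MA3)$] $(A\tr B)\wedge(C\tr D)\rightarrow((A\wedge(B\rightarrow C))\tr D)$,
\end{description}
that contains the reduction axioms
\[
\begin{array}{l@{\qquad}l}
{[A]}p\leftrightarrow(A\rightarrow p), & {[A]}(B\vee C)\leftrightarrow(A\rightarrow[A]B\vee[A]C),\\
{[A]}\bot\leftrightarrow\neg A, & {[A]}(B\wedge C)\leftrightarrow[A]B\wedge[A]C,\\
{[A]}\top\leftrightarrow\top, & {[A]}(B\rightarrow C)\leftrightarrow([A]B\rightarrow[A]C),\\
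{[A]}[B]C\leftrightarrow[A\wedge[A]B]C, & {[A]}(B\tr C)\leftrightarrow(A\rightarrow((A\wedge[A]B)\tr[A]C)),
\end{array}
\]
and that is closed under modus ponens and the rule
\begin{description}
\item[$(\NEC)$] from $A\rightarrow B$, infer $(C\tr A)\rightarrow(C\tr B)$ and $(B\tr C)\rightarrow(A\tr C)$.
\end{description}
The least logic is $\Lmin$.
For a set $\Phi$ of modal formulas, $\L\oplus\Phi$ is the least logic containing $\L$ and all instances of members of $\Phi$.
A logic is {\em finitely axiomatizable}\/ if it is $\Lmin\oplus\Phi$ for some finite $\Phi$.
The logic $\Lequ$ extends $\Lmin$ by
\begin{description}
\item[$(\MA4)$] $(A\tr B)\rightarrow(A\rightarrow B)$,
\item[$(\MA5)$] $(A\tr(B\vee(C\tr D)))\rightarrow((D\rightarrow(A\tr B))\rightarrow(C\rightarrow(A\tr B)))$.
\end{description}
We use the following results of~\cite[Propositions~4, 5, 6 and~12, with their proofs]{BDGL}.
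From each formula $A$ one can compute a modal formula $A'$ with $A\leftrightarrow A'\in\Lmin$.
All frames validate $\Lmin$.
A frame validates $(\MA4)$ if $R$ is reflexive and $(\MA5)$ if $R$ is symmetric.
Finally, $\Lequ$ is the set of formulas valid in all frames where $R$ is an equivalence relation.
Since both rules preserve validity in a frame, the formulas valid in a given frame form a logic.

We now attach an axiom to each star $G=(X,Q,r,U)$.
For this purpose, stars are taken to come with a strict linear order $\prec$ on $X$, which plays no role in admissibility.
Choose pairwise distinct atoms $p_x,q_x$ for $x\in X$ and put
\begin{gather*}
\alpha_x=p_x\wedge\bigwedge_{y\prec x}q_y\wedge\bigwedge_{y\in X\setminus Q(x)}(p_y\tr q_y),\qquad
\beta_x=\alpha_x\tr q_x,\qquad
\delta=q_r\vee\bigvee_{x\in U}\beta_x,\\
\chi(G)=\Big(\alpha_r\wedge\bigwedge_{x\in U}(\delta\rightarrow\beta_x)\Big)\rightarrow\delta.
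\end{gather*}
For a subframe class $\K$, let
\[
\L(\K)=\Lmin\oplus\{\chi(G): G\text{ is a star that is not $\K$-admissible}\}.
\]

In an ordered frame, let $\New(t)$ be the set of all $u\in R(t)$ such that $t'Ru$ for no $t'>t$.
For finite $Z\subseteq\New(t)$, let $G(t,Z)$ be the star $(Z\cup\{t\},R',t,Z)$, where $R'$ is the restriction of $R$.

\begin{proposition}\label{p:local}
Let $\K$ be a subframe class, $n\in\N$ and $(W,\leq,R)$ be a Noetherian frame in which all stars $G(t,Z)$ with $Z\subseteq\New(t)$ and $|Z|\leq n$ are $\K$-admissible.
Then the frame validates $\chi(G)$ for all stars $G$ of rank at most $n$ that are not $\K$-admissible.
\end{proposition}
\begin{proof}
Suppose that $G=(X,Q,r,U)$ has rank at most $n$ and that $\chi(G)$ is not valid.
Under some valuation, a world $s$ satisfies the antecedent of $\chi(G)$ and falsifies $\delta$.
Let $t\geq s$ be maximal with $t\not\models\delta$.
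Say that a world {\em realizes}\/ $x\in X$ if it satisfies $\alpha_x$ and falsifies $q_x$.
Then $t$ realizes $r$.

Let $x\in U$.
Since $t\not\models\beta_x$, some $t'\geq t$ has an $R$-successor $u_x$ realizing $x$.
Every world strictly above $t$ satisfies $\delta$, hence $\beta_x$, and so does not have $u_x$ as an $R$-successor.
Thus $t'=t$ and $u_x\in\New(t)$.
Let $Z=\{u_x: x\in U\}$.

Because of the conjuncts $q_y$ in $\alpha_x$, no world realizes two elements of $X$.
If $v$ realizes $x$, $v'$ realizes $y$ and $vRv'$, then $v\not\models p_y\tr q_y$, so $xQy$.
Sending each world to the element it realizes is therefore a homomorphism from $G(t,Z)$ to $G$, which maps $t$ to $r$ and $Z$ onto $U$.
Composing it with a witness for $G(t,Z)$ shows that $G$ is admissible.
\qed
\end{proof}

\begin{proposition}[Soundness]\label{p:sound}
Let $\K$ be a subframe class.
\begin{enumerate}
\item $\L(\K)$ is valid in all Noetherian frames with $(W,R)\in\K$.
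\item If $G$ is $\K$-admissible then $\chi(G)\notin\Fin(\K)$.
\item $(\MA6)$ is valid in all Noetherian frames where $R$ is Euclidean, i.e.\ where $tRu$ and $tRv$ imply $uRv$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1)~The digraph of each $G(t,Z)$ belongs to $\K$, so Proposition~\ref{p:local} applies for all $n$.

(2)~Take a finite witness $(Y,T,w,h)$ and consider the frame $(Y,=,T)$.
Make each $p_y$ true everywhere and each $q_y$ false exactly on $h^{-1}(y)$.
As $h$ is a homomorphism, every $v\in Y$ realizes $h(v)$.
Hence $w$ satisfies $\alpha_r$ and falsifies $q_r$ and all $\beta_x$ with $x\in U$.
Thus $w\not\models\delta$.
The order being equality, $w$ satisfies all $\delta\rightarrow\beta_x$, so it falsifies $\chi(G)$.

(3)~Suppose $s$ satisfies the antecedent of $(\MA6)$ and falsifies $A\tr B$.
Let $t\geq s$ be maximal with $t\not\models A\tr B$.
Both $A\tr B$ and $C\tr D$ are false at $t$ and true strictly above $t$.
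So there are $u,v\in R(t)$ with $u\models A$, $u\not\models B$, $v\models C$ and $v\not\models D$.
The first conjunct of the antecedent gives $u\models C\tr D$, which contradicts $uRv$.
\qed
\end{proof}

\section{Theories}\label{s:theories}
Let $\L$ be a {\em consistent}\/ logic, i.e.\ $\bot\notin\L$.
A {\em prime theory}\/ is a set of formulas that includes $\L$, is closed under modus ponens, omits $\bot$, and contains a disjunct of each disjunction it contains.
As usual, each formula outside $\L$ is omitted by some prime theory.
Moreover, if a prime theory omits $A\rightarrow B$ then some prime theory including it contains $A$ and omits $B$.
Say that a formula is {\em imminent at}\/ a prime theory $\Gamma$ if it belongs to all prime theories strictly including $\Gamma$.
It follows that
\begin{description}
\item[$(\dagger)$] if $A\notin\Gamma$ and $B$ is imminent at $\Gamma$ then $A\rightarrow B\in\Gamma$.
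\end{description}

A {\em label}\/ of a prime theory $\Delta$ is a pair $(A,B)$ with $A\in\Delta$ and $B\notin\Delta$.
Two labels $(A,B)$ and $(A',B')$ of $\Delta$ can be {\em merged}\/ into the label $(A\wedge A',B\vee B')$.
By $(\NEC)$, each of $A\tr B$ and $A'\tr B'$ implies $(A\wedge A')\tr(B\vee B')$ in $\L$.
Put $\Gamma S\Delta$ if $A\tr B\notin\Gamma$ for all labels $(A,B)$ of $\Delta$.
In these terms, \cite[Proposition~7]{BDGL} gives
\begin{description}
\item[$(\ddagger)$] if $A\tr B\notin\Gamma$ then there is a prime theory $\Delta$ with label $(A,B)$ such that $\Gamma S\Delta$.
\end{description}
We call $\Delta$ {\em new for}\/ $\Gamma$ if $\Gamma S\Delta$ and $A\tr B$ is imminent at $\Gamma$ for some label $(A,B)$ of $\Delta$.
A {\em canonical star of $\L$}\/ is a star $(U\cup\{\Gamma\},Q,\Gamma,U)$ where $\Gamma$ is a prime theory, $U$ is a finite set of theories new for $\Gamma$, $Q$ is the restriction of $S$, and $\prec$ extends strict inclusion.
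Substars of canonical stars are canonical.

\begin{proposition}\label{p:canonical}
If $G$ is a canonical star of $\L$ then some instance of $\chi(G)$ is not in $\L$.
\end{proposition}
\begin{proof}
Let $G=(X,Q,\Gamma,U)$.
For each $y\in X$, choose a label $(C_y,D_y)$ of $y$ such that
\begin{description}
\item[(i)] $D_y\in x$ for all $x\in X$ with $y\prec x$;
\item[(ii)] $C_y\tr D_y\in x$ for all $x\in X$ such that $xSy$ fails;
\item[(iii)] if $y\in U$ then $C_y\tr D_y$ is imminent at $\Gamma$.
\end{description}
Each of these finitely many requirements is met by some label; for~(i), note that $y\prec x$ implies $x\not\subseteq y$.
Each is preserved by merging, so one label meets them all.

Let $\sigma$ replace each $p_y$ by $C_y$ and each $q_y$ by $D_y$.
By~(i) and~(ii), $(\sigma(\alpha_x),D_x)$ is a label of $x$ for all $x\in X$.
For $x\in U$, we have $\Gamma Sx$, whence $\sigma(\beta_x)\notin\Gamma$.
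As $D_\Gamma\notin\Gamma$ and $\Gamma$ is prime, $\sigma(\delta)\notin\Gamma$.
By~(iii) and $(\NEC)$, $\sigma(\beta_x)$ is imminent at $\Gamma$ for $x\in U$, so $\sigma(\delta\rightarrow\beta_x)\in\Gamma$ by~$(\dagger)$.
Since also $\sigma(\alpha_\Gamma)\in\Gamma$, we obtain $\sigma(\chi(G))\notin\Gamma$.
\qed
\end{proof}

\begin{proposition}\label{p:three}
Let $\Gamma$ be a prime theory.
\begin{enumerate}
\item If $\L$ contains $(\MA4)$ then $\Gamma S\Gamma$.
\item If $\L$ contains $(\MA5)$ and $\Delta$ is new for $\Gamma$ then $\Delta S\Gamma$.
\item If $\L$ contains $(\MA6)$ and $\Delta,\Lambda$ are new for $\Gamma$ (possibly $\Delta=\Lambda$) then $\Delta S\Lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item~(1) is immediate.
If~(2) fails, take a label $(C,D)$ of $\Gamma$ with $C\tr D\in\Delta$.
If~(3) fails, take by merging a label $(C,D)$ of $\Lambda$ such that $C\tr D$ belongs to $\Delta$ and is imminent at $\Gamma$.
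In both cases, let $(A,B)$ be a label of $\Delta$ such that $A\tr B$ is imminent at $\Gamma$.
Replacing $A$ by $A\wedge(C\tr D)$, we may assume $A\rightarrow(C\tr D)\in\L$.
Then $A\tr(B\vee(C\tr D))\in\L$ by $(\MA1)$ and $(\NEC)$.
Moreover, $A\tr B\notin\Gamma$ because $\Gamma S\Delta$.

In case~(2), $C\in\Gamma$, and $D\rightarrow(A\tr B)\in\Gamma$ by~$(\dagger)$.
So $(\MA5)$ yields $A\tr B\in\Gamma$, a contradiction.
In case~(3), $A\tr B$ and $C\tr D$ are both outside $\Gamma$ and imminent at $\Gamma$.
By~$(\dagger)$, their equivalence is in $\Gamma$, and $(\MA6)$ yields the same contradiction.
\qed
\end{proof}

\section{Completeness}\label{s:completeness}
We build finite countermodels from witnesses for canonical stars.
The relation $R$ is the disjoint union of the witnesses, and $\leq$ connects them.

\begin{proposition}\label{p:model}
Let $\K$ be a subframe class and $\L$ be a consistent logic whose canonical stars are all $\K$-admissible.
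Every modal formula $A\notin\L$ with $m$ subformulas is refuted in an ordered frame with $(W,R)\in\K$ and $|W|\leq(m+1)2^m$.
Consequently, $\Fin(\K)\subseteq\L$.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $A$.
The {\em type}\/ of a prime theory $\Gamma$ is $\Gamma\cap\Sigma$; let $\Theta$ be the set of all types.
The union of a nonempty chain of prime theories of type $\tau$ is a prime theory of type $\tau$.
By Zorn's Lemma, we can choose for each $\tau\in\Theta$ a maximal prime theory $\Gamma_\tau$ of type $\tau$.

Call $B\tr C\in\Sigma\setminus\tau$ {\em critical for $\tau$}\/ if it belongs to all members of $\Theta$ strictly including $\tau$.
By maximality, such a formula is imminent at $\Gamma_\tau$.
So $(\ddagger)$ provides a theory with label $(B,C)$ that is new for $\Gamma_\tau$.
Let $U_\tau$ consist of one such theory for each critical formula.
The canonical star determined by $\Gamma_\tau$ and $U_\tau$ has a witness $(Y_\tau,T_\tau,w_\tau,h_\tau)$ with $|Y_\tau|\leq m+1$.

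Let $(W,R)\in\K$ be the disjoint union of the $(Y_\tau,T_\tau)$, and let $h$ be the union of the $h_\tau$.
Thus $vRv'$ implies $h(v)Sh(v')$.
Let $\pi(v)$ be the type of $h(v)$, so that $\pi(w_\tau)=\tau$.
Define
\[
v\leq v'\quad\text{iff}\quad v=v',\ \text{ or }\ v'=w_\tau\text{ for some }\tau\in\Theta\text{ with }\pi(v)\subseteq\tau.
\]
Then $v\leq v'$ implies $\pi(v)\subseteq\pi(v')$, and it follows that $\leq$ is transitive.
It is antisymmetric because there is only one $w_\tau$ for each $\tau$.
Make an atom $p$ true at $v$ iff $p\in\pi(v)$.

\smallskip\noindent
{\bf We claim that for all $E\in\Sigma$ and $v\in W$, $v\models E$ iff $E\in\pi(v)$.}
We argue by induction on $E$.
Atoms, constants, conjunctions and disjunctions are immediate.

Let $E$ be $B\rightarrow C$.
If $E\in\pi(v)$ and $v\leq v'$ then $E\in\pi(v')$, so $B\in\pi(v')$ implies $C\in\pi(v')$.
Hence $v\models E$.
If $E\notin\pi(v)$ then some $\tau\in\Theta$ including $\pi(v)$ contains $B$ and omits $C$.
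As $v\leq w_\tau$, we get $v\not\models E$.

Let $E$ be $B\tr C$.
If $E\in\pi(v)$, $v\leq v'$ and $v'Ru$, then $E\in h(v')$ and $h(v')Sh(u)$, so $B\in\pi(u)$ implies $C\in\pi(u)$.
Hence $v\models E$.
If $E\notin\pi(v)$, let $\tau\in\Theta$ be maximal among the types that include $\pi(v)$ and omit $E$.
Then $E$ is critical for $\tau$, so some $\Delta\in U_\tau$ has label $(B,C)$.
The witness provides $u$ with $w_\tau Ru$ and $h(u)=\Delta$.
As $v\leq w_\tau$, $u\models B$ and $u\not\models C$, we get $v\not\models E$.
This proves the claim.

\smallskip
Some $\tau\in\Theta$ omits $A$, and then $w_\tau\not\models A$.
The last assertion follows because every formula is $\Lmin$-equivalent to a modal formula.
\qed
\end{proof}

\begin{proposition}[Completeness]\label{p:complete}
Let $\K,\K'$ be subframe classes.
\begin{enumerate}
\item $\Fin(\K)=\L(\K)$, and this is also the set of formulas valid in all Noetherian frames with $(W,R)\in\K$.
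\item $\Fin(\K)\subseteq\Fin(\K')$ iff all $\K'$-admissible stars are $\K$-admissible.
\item If the set of finite members of $\K$ is decidable then $\Fin(\K)$ is decidable.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{p:sound}(1), $\L(\K)$ is valid in these Noetherian frames.
In particular, it is consistent and included in $\Fin(\K)$.
By Proposition~\ref{p:canonical}, its canonical stars are admissible, so Proposition~\ref{p:model} gives~(1).
By~(1) and Proposition~\ref{p:sound}(2), $\chi(G)\in\Fin(\K)$ iff $G$ is not $\K$-admissible, and these formulas axiomatize $\Fin(\K)$.
This gives~(2).
For~(3), compute an equivalent modal formula and use the bound in Proposition~\ref{p:model}.
\qed
\end{proof}

For the usual conditions on knowledge and belief, the axioms can be simplified.

\begin{proposition}\label{p:concrete}
The logic $\Fin(\K)$ is equal to
\begin{enumerate}
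\item $\Lmin$, if $\K$ consists of all relations, or of all transitive relations;
\item $\Lmin\oplus(\MA4)$, if $\K$ consists of all reflexive relations, or of all preorders;
\item $\Lequ$, if $\K$ consists of all reflexive symmetric relations;
\item $\Lmin\oplus(\MA6)$, if $\K$ consists of all Euclidean relations, or of all transitive Euclidean relations;
\item $\Lequ\oplus(\MA6)$, if $\K$ consists of all equivalence relations.
\end{enumerate}
\end{proposition}
\begin{proof}
Soundness was established in Section~\ref{s:axioms}.
By Proposition~\ref{p:model}, it remains to find a witness for each canonical star $(X,Q,r,U)$ of the logic concerned.

For~(1) and~(4), let $Y=U\cup\{w\}$ with $w\notin X$, and let $h$ fix $U$ and send $w$ to $r$.
In~(1), take $T=\{w\}\times U$, which is transitive.
In~(4), take $T=Y\times U$, which is transitive and Euclidean; here $h$ is a homomorphism by Proposition~\ref{p:three}(3).

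For the other items, use~$(\ast)$.
In~(2), let $T$ be the union of the identity on $X$ and $\{r\}\times X$.
In~(3), take the symmetric closure of this relation.
In~(5), take $T=X\times X$.
In each case $T\subseteq Q$ by Proposition~\ref{p:three}.
\qed
\end{proof}

The new axiom is needed, and only when both restrictions on $\leq$ are imposed.

\begin{proposition}\label{p:alone}
The instance $\square(p\vee\square q)\wedge(\square p\leftrightarrow\square q)\rightarrow\square p$ of $(\MA6)$ is not in $\Lequ$.
However, among the frames where $R$ is an equivalence relation, $\Lequ$ is complete with respect to the finite ones, and also with respect to the ordered ones.
\end{proposition}
\begin{proof}
Order $\{0,1,2\}$ by equality and put $iRj$ iff $|i-j|\leq1$.
This frame validates $\Lequ$.
If $p$ is false only at $0$ and $q$ is false only at $2$ then the formula is false at $1$.

Now let $A\notin\Lequ$; we may assume that $A$ is modal.
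By Proposition~\ref{p:concrete}(3), $A$ is refuted in a finite frame $(W,\leq,R)$ with $R$ reflexive and symmetric.
We apply the splitting of~\cite[Proposition~12]{BDGL}.
Let $W'$ consist of the pairs $(x,e)$ with $x\in e$ and $e=\{y,z\}$ for some $y,z$ with $yRz$.
Put $(x,e)\leq'(x',e')$ iff $x\leq x'$, and $(x,e)R'(x',e')$ iff $e=e'$.
This frame is finite.
To get an ordered frame, use $W'\times\N$ instead.
Put $(x,e,i)$ strictly below $(x',e',i')$ iff $x\leq x'$ and $i<i'$, and relate the two by $R'$ iff $e=e'$ and $i=i'$.

In both frames, $R'$ is an equivalence relation and the first projection $f$ preserves both relations.
Whenever $f(v)\leq t$ and $tRu$, there are $v',v''$ with $v\leq'v'$, $v'R'v''$, $f(v')=t$ and $f(v'')=u$: take $e=\{t,u\}$.
This covers the case $u=t$.
By induction, $v$ and $f(v)$ satisfy the same modal formulas when valuations are pulled back along $f$.
So both frames refute $A$.
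\qed
\end{proof}

For a finite irreflexive digraph $(U,E)$, let $G[U,E]$ be the star $(X,Q,r,U)$ with $r\notin U$, $X=U\cup\{r\}$ and $Q=(X\times X)\setminus E$.
Undirected graphs are regarded as symmetric digraphs.

\begin{proposition}\label{p:continuum}
There are continuum many subframe classes $\K$ whose logics $\Fin(\K)$ are pairwise distinct and lie between $\Lequ$ and $\Lequ\oplus(\MA6)$, although for each of them the set of formulas valid in all frames with $(W,R)\in\K$ is $\Lequ$.
\end{proposition}
\begin{proof}
For $N\subseteq\{3,4,\ldots\}$, let $\K_N$ consist of the reflexive symmetric digraphs $(Y,T)$ in which no set $T(y)$ contains a cycle of the complement of $T$ with exactly $m$ distinct vertices, for any $m\in N$.
(Cycles here have no repeated vertices.)
This is a subframe class lying between the equivalence relations and the reflexive symmetric relations.
By Proposition~\ref{p:concrete} and the results recalled in Section~\ref{s:axioms}, only distinctness remains to be proved.
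Let $(U,E)$ be the undirected cycle of length $m\geq3$.
By~$(\ast)$, $G[U,E]$ is $\K_N$-admissible iff $m\notin N$: in that case $T=Q$ works, and otherwise every $T\subseteq Q$ with root $r$ has the forbidden cycle in $T(r)$.
Now apply Proposition~\ref{p:complete}(2).
\qed
\end{proof}

\section{Finite axiomatizability}\label{s:finite}
A subframe class $\K$ is {\em $n$-local}\/ if a star is $\K$-admissible as soon as all its substars of rank at most $n$ are.
It is {\em local}\/ if it is $n$-local for some $n$, and then it is so for all larger $n$.

\begin{proposition}\label{p:criterion}
Let $\K$ be a reflexive subframe class.
Then $\Fin(\K)$ is finitely axiomatizable iff $\K$ is local.
\end{proposition}
\begin{proof}
Let $\L_n$ be the extension of $\Lmin$ by the axioms $\chi(G)$ for inadmissible $G$ of rank at most $n$.
Up to renaming, these axioms are finite in number.
The $\L_n$ form a chain whose union is $\L(\K)=\Fin(\K)$.

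Suppose $\K$ is $n$-local.
By Proposition~\ref{p:canonical}, the canonical stars of $\L_n$ of rank at most $n$ are admissible.
Hence all its canonical stars are, and $\L_n=\Fin(\K)$ by Proposition~\ref{p:model}.

Conversely, suppose $\Fin(\K)=\Lmin\oplus\Phi$ with $\Phi$ finite.
Choose $n\geq1$ with $\Phi\subseteq\L_n$.
Assume that $\K$ is not $n$-local, and let $G=(X,Q,r,U)$ be a counterexample of least rank.
Then $G$ is inadmissible, $|U|>n$, and all proper substars of $G$ are admissible.
By~$(\ast)$, admissibility depends only on $X$, $Q$ and $r$, so $r\notin U$.
Applying~$(\ast)$ to the substars of rank $1$, we see that $Q$ is reflexive and that $\K$ has a two-element member with a root.
Hence every star with at most two elements whose relation is total is admissible.

Add to $X$ a fresh world $y^*$ for each $y\in X$, and call the resulting set $W$.
Let the strict order $<$ consist of the pair $(r,r^*)$ and the pairs $(x,y^*)$ with $x\in U$ and $xQy$.
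Let
\[
R=Q\cup\{(y,y^*),(y^*,y),(y^*,y^*): y\in X\}.
\]
This is a finite ordered frame.

\smallskip\noindent
{\bf We claim that the frame validates $\Fin(\K)$.}
For $y\in X$ and $x\in U$, the definitions give
\[
\New(y^*)=\{y,y^*\},\qquad\New(x)=\emptyset,\qquad\New(r)=U.
\]
So each $G(t,Z)$ with $Z\subseteq\New(t)$ and $|Z|\leq n$ is a total star with at most two elements or a proper substar of $G$, and is admissible.
By Proposition~\ref{p:local}, the frame validates $\L_n$.
Hence it validates $\Phi$, and therefore $\Lmin\oplus\Phi$.

\smallskip\noindent
{\bf We claim that the frame refutes $\chi(G)$.}
Make each $p_y$ true everywhere and each $q_y$ false only at $y$.
This is a valuation, since the elements of $X$ are minimal.
For $x,y\in X$, some $t\geq x$ satisfies $tRy$ iff $xQy$.
Thus $x\models\alpha_x$ and $x\not\models q_x$ for all $x\in X$, whence $r\not\models\delta$.
The only world strictly above $r$ is $r^*$.
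It satisfies $\beta_x$ for all $x\in U$, because it is maximal and $x\notin R(r^*)$.
So $r$ satisfies the antecedent of $\chi(G)$, which proves the claim.

\smallskip
Since $\chi(G)\in\Fin(\K)$, the two claims contradict each other.
\qed
\end{proof}

We now determine which subframe classes of preorders are local.
A {\em cluster}\/ of a preorder is a maximal set of mutually related elements.
For $n\geq1$, consider the following preorders:
\begin{itemize}
\item $\Fork_n$: a root strictly below $n$ pairwise incomparable elements;
\item $\Chain_n$: the linear order with $n$ elements;
\item $\Twin_n$: a root strictly below two incomparable clusters of $n$ elements each.
\end{itemize}
In each family, a member is a restriction of the next one.
If $k\geq1$, then $k+1$ pairwise incomparable elements of a preorder form, together with a root, a copy of $\Fork_{k+1}$.
Dilworth's Theorem~\cite{Dilworth} says that a finite partial order with no antichain of size $k+1$ is a union of $k$ chains.
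Applied to clusters, it gives:
\begin{description}
\item[$(\ast\ast)$] If a subframe class of preorders omits $\Fork_{k+1}$, where $k\geq1$, then each of its finite members with a root is a union of $k$ sets of pairwise comparable elements.
\end{description}

\begin{proposition}\label{p:nonlocal}
Let $\K$ be a subframe class of preorders omitting some $\Fork_m$.
If $\K$ contains all $\Twin_m$, or contains all $\Chain_m$, then $\K$ is not local.
\end{proposition}
\begin{proof}
Fix $k\geq1$ with $\Fork_{k+1}\notin\K$, and let $n\geq2$.
By~$(\ast)$, a star $G[U,E]$ is admissible iff some preorder $T$ on $U\cup\{r\}$ belongs to $\K$, has root $r$ and is disjoint from $E$.
In each case we find an inadmissible star of this form whose substars of rank at most $n$ are admissible.

\smallskip\noindent
{\bf Case of $\Twin_m$.}
By Erd\H{o}s's Theorem~\cite{Erdos}, there is a finite undirected graph $(U,E)$ with chromatic number greater than $k$ and no cycle of length at most $n$.
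Any set of at most $n$ vertices splits into two independent sets.
Making these sets incomparable clusters above $r$ gives a restriction of $\Twin_n$ disjoint from $E$.
So the substars of rank at most $n$ are admissible.
On the other hand, if $T$ is disjoint from the symmetric relation $E$, then every set of pairwise $T$-comparable vertices is independent.
By~$(\ast\ast)$, admissibility of $G[U,E]$ would make $(U,E)$ $k$-colourable.

\smallskip\noindent
{\bf Case of $\Chain_m$.}
We need a finite digraph $D_k$ that has no directed cycle of length at most $n$ and is not a union of $k$ sets without directed cycles.
Such digraphs are known to exist~\cite{Bokal}, and the following standard construction suffices.
Let $D_0$ be one irreflexive point.
Obtain $D_{j+1}$ from $n+1$ disjoint copies of $D_j$, arranged in a circle, by adding all edges from each copy to the next.
A directed cycle stays in one copy or meets every copy, so by induction its length exceeds $n$.
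If $D_{j+1}$ were a union of $j+1$ acyclic sets, then by induction each of them would meet every copy, and so would contain a cycle.

Let $(U,E)=D_k$.
Any set of at most $n$ vertices is acyclic, so it can be linearly ordered with all $E$-edges going downwards.
Putting $r$ at the bottom gives a chain disjoint from $E$.
So the substars of rank at most $n$ are admissible.
On the other hand, let $T$ be a preorder disjoint from $E$.
Within a set of pairwise $T$-comparable vertices, $xEy$ implies that $y$ is strictly below $x$, so the set is acyclic.
By~$(\ast\ast)$, $G[U,E]$ is inadmissible.
\qed
\end{proof}

\begin{proposition}\label{p:islocal}
A subframe class $\K$ of preorders that omits some $\Fork_m$, some $\Chain_m$ and some $\Twin_m$ is local.
\end{proposition}
\begin{proof}
Fix $k\geq1$ such that $\K$ omits $\Fork_{k+1}$, $\Chain_{k+1}$ and $\Twin_{k+1}$.
By~$(\ast\ast)$, the finite members of $\K$ with a root have at most $k^2$ clusters.

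Let $(P,\sqsubseteq)$ range over the finitely many partial orders, up to isomorphism, with a least element $o$ and at most $k^2$ elements.
For $c\in\N^P$, let $P[c]$ be the preorder obtained by replacing each $i\in P$ by a cluster of $c(i)$ elements, deleting $i$ if $c(i)=0$.
The set of all $c$ such that $P[c]$ is empty or in $\K$ is downward closed.
It is therefore a finite union of boxes $\{c: c\leq b\}$ with $b:P\longrightarrow\N\cup\{\infty\}$.\footnote{By Dickson's Lemma~\cite{Dickson}, its complement has finitely many minimal elements $c_0$. Each set $\{c: c\not\geq c_0\}$ is a finite union of boxes, and boxes are closed under intersection.}
Fix such a decomposition for each $P$, and call {\em templates}\/ the finitely many resulting pairs $(P,b)$ with $b(o)\geq1$.
In a template, the set $I=\{i\in P: b(i)=\infty\}$ is a chain, since otherwise $\Twin_{k+1}\in\K$.

Let $G=(X,Q,r,U)$ be a star and $r\in Y\subseteq X$.
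A {\em solution on $Y$}\/ for the template $(P,b)$ is a function $f:Y\longrightarrow P$ such that
\begin{itemize}
\item $f(r)=o$ and $|f^{-1}(i)|\leq b(i)$ for all $i\in P$;
\item for all $x,y\in Y$, if $f(x)\sqsubseteq f(y)$ then $xQy$.
\end{itemize}
By~$(\ast)$, a substar with domain $Y$ is admissible iff some template has a solution on $Y$.
Indeed, a solution $f$ gives the preorder $\{(x,y): f(x)\sqsubseteq f(y)\}$, and a preorder as in~$(\ast)$ gives the map onto its partial order of clusters.
Restrictions of solutions to sets containing $r$ are solutions.
It thus suffices to prove the following for each template: if there is no solution on $X$, then there is none on some subset containing $r$ whose size is bounded independently of $G$.
The union of these subsets over all templates is then the domain of an inadmissible substar of bounded rank.

Fix a template, and identify the chain $I$ with $\{1,\ldots,\ell\}$, where $\ell\geq0$.
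Let $g$ be a solution on $Y$, and let $Y\subseteq Z\subseteq X$.
A {\em plain extension of $g$ to $Z$}\/ is a solution on $Z$ that extends $g$ and maps $Z\setminus Y$ into $I$.
The next lemma adapts the longest-path argument of the Gallai--Roy Theorem~\cite{Roy}.

\medskip\noindent
{\bf Lemma.}
If $g$ has no plain extension to $X$, then it has no plain extension to some $Z$ with $|Z\setminus Y|\leq\ell+1$.

\medskip\noindent
{\it Proof.}
For $x\in X\setminus Y$, let $I_x$ be the set of all $i\in I$ such that $g\cup\{(x,i)\}$ is a solution.
Apart from $xQx$, this imposes conditions of the forms $i\not\sqsubseteq g(y)$ and $g(y)\not\sqsubseteq i$.
The former are upward closed in $i$ and the latter are downward closed, so $I_x$ is an interval.
If some $I_x$ is empty, take $Z=Y\cup\{x\}$.
Otherwise, write $I_x=\{\lo(x),\ldots,\hi(x)\}$.
For $x,y\in X\setminus Y$, put $xEy$ iff $xQy$ fails.
The plain extensions of $g$ are given by choosing values $f(x)\in I_x$ so that $xEy$ implies $f(x)>f(y)$.

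Call a walk $x_0Ex_1E\cdots Ex_j$ {\em bad}\/ if $\lo(x_j)+j>\hi(x_0)$.
No plain extension is defined on all vertices of a bad walk.
Every walk with $j=\ell$ is bad.
So if there is a bad walk then there is one with $j\leq\ell$, and we add its vertices to $Y$ to get $Z$.
If there were no bad walk, we could let $f(x)$ be the maximum of $\lo(x_j)+j$ over all walks starting at $x$, including the one with $j=0$.
Then $f(x)\in I_x$, and $xEy$ implies $f(x)\geq f(y)+1$.
This would be a plain extension to $X$.
The lemma is proved.

\medskip
The elements of $P\setminus I$ can be used only boundedly often, so we treat them by a bounded search.
Let the {\em slack}\/ of $g$ be the natural number $\sum_{i\in P\setminus I}(b(i)-|g^{-1}(i)|)$.
Put $N_{-1}=0$ and $N_d=(\ell+1)(1+|P|\,N_{d-1})$.

\smallskip\noindent
{\bf We claim that if a solution $g$ on $Y$ of slack $d$ extends to no solution on $X$, then it extends to no solution on some $Z\supseteq Y$ with $|Z\setminus Y|\leq N_d$.}
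We argue by induction on $d$.
Let $Z_0$ be given by the lemma.
Consider each pair $(x,i)\in(Z_0\setminus Y)\times(P\setminus I)$ such that $g\cup\{(x,i)\}$ is a solution; there is no such pair if $d=0$.
This solution has slack $d-1$ and does not extend to $X$.
By induction, it does not extend to some set $Z_{x,i}$ having at most $N_{d-1}$ elements outside $Y\cup\{x\}$.
Let $Z$ be the union of $Z_0$ and all these sets, so that $|Z\setminus Y|\leq N_d$.
A solution on $Z$ extending $g$ could not be plain on $Z_0$.
It would therefore extend one of the solutions $g\cup\{(x,i)\}$, contrary to the choice of $Z_{x,i}$.
This proves the claim.

\smallskip
Suppose there is no solution on $X$.
If $\{(r,o)\}$ is not a solution, then $\{r\}$ is the required subset.
Otherwise, apply the claim to $g=\{(r,o)\}$, whose slack depends only on the template.
\qed
\end{proof}

\begin{proposition}[Classification]\label{p:dichotomy}
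Let $\K$ be a subframe class of preorders.
\begin{enumerate}
\item If $\K$ contains all $\Fork_m$ then $\Fin(\K)=\Lmin\oplus(\MA4)$.
\item Otherwise, $\Fin(\K)$ is finitely axiomatizable iff $\K$ omits some $\Chain_m$ and some $\Twin_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
The witnesses in the proof of Proposition~\ref{p:concrete}(2) are forks or single points, which gives~(1).
Item~(2) follows from Propositions~\ref{p:criterion}, \ref{p:nonlocal} and~\ref{p:islocal}.
\qed
\end{proof}

For example, the $\mathbf{S4.3}$-relations are the preorders in which any two successors of a point are comparable.
They omit $\Fork_2$ and include all chains.
Their logic over finite partial orders is therefore decidable but not finitely axiomatizable.
It becomes finitely axiomatizable under any finite bound on the length of strict $R$-chains.
Bounding both width and length is not enough in general: the class of all preorders without copies of $\Fork_3$ and $\Chain_3$ contains all $\Twin_m$, so its logic is not finitely axiomatizable.

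\section{Conclusion}
Over finite partial orders, the language of~\cite{BDGL} detects exactly the admissible stars of a subframe class.
We leave three questions open.

First, Proposition~\ref{p:complete} holds for all subframe classes, but the necessity of locality in Proposition~\ref{p:criterion} was proved only for reflexive ones.
Removing this hypothesis might extend Proposition~\ref{p:dichotomy} to all subframe classes of transitive relations.

Second, one may bound the height of $\leq$.
For equivalence relations, height one gives classical public announcement logic over $\mathbf{S5}$, and unbounded finite height gives $\Lequ\oplus(\MA6)$.
Our construction does not respect a given bound, and the intermediate logics remain to be axiomatized.

Third, $\Lequ\oplus(\MA6)$ is decidable by Proposition~\ref{p:complete}(3), but we have given no analytic calculus for it.
As the soundness of $(\MA6)$ rests on maximal counterexamples, the calculi for Grzegorczyk's logic are a natural starting point.

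\begin{thebibliography}{99}
\bibitem{BDGL}
Balbiani, P., van Ditmarsch, H., Gencer, \c{C}., Lerouvillois, C.:
A minimal intuitionistic public announcement logic. arXiv:2611.14408 (2026).
\bibitem{BG}
Balbiani, P., Galmiche, D.:
About intuitionistic public announcement logic. In: Advances in Modal Logic~11. College Publications (2016).
\bibitem{BBI}
Bezhanishvili, G., Bezhanishvili, N., Iemhoff, R.:
Stable canonical rules. Journal of Symbolic Logic 81 (2016) 284--315.
\bibitem{Bokal}
Bokal, D., Fijav\v{z}, G., Juvan, M., Kayll, P., Mohar, B.:
The circular chromatic number of a digraph. Journal of Graph Theory 46 (2004) 227--240.
\bibitem{CZ}
Chagrov, A., Zakharyaschev, M.:
Modal Logic. Oxford University Press (1997).
\bibitem{Dickson}
Dickson, L.:
Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. American Journal of Mathematics 35 (1913) 413--422.
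\bibitem{Dilworth}
Dilworth, R.:
A decomposition theorem for partially ordered sets. Annals of Mathematics 51 (1950) 161--166.
\bibitem{DHZ}
Ding, Y., Holliday, W., Zhang, C.:
When do introspection axioms matter for multi-agent epistemic reasoning? In: TARK 2019. arXiv:1907.09101.
\bibitem{DHK}
van Ditmarsch, H., van der Hoek, W., Kooi, B.:
Dynamic Epistemic Logic. Springer (2007).
\bibitem{Erdos}
Erd\H{o}s, P.:
Graph theory and probability. Canadian Journal of Mathematics 11 (1959) 34--38.
\bibitem{Fine}
Fine, K.:
Logics containing K4. Part~II. Journal of Symbolic Logic 50 (1985) 619--651.
\bibitem{GHV}
Goldblatt, R., Hodkinson, I., Venema, Y.:
Erd\H{o}s graphs resolve Fine's canonicity problem. Bulletin of Symbolic Logic 10 (2004) 186--208.
\bibitem{GLP}
de Groot, J., Litak, T., Pattinson, D.:
G\"odel-McKinsey-Tarski and Blok-Esakia for Heyting-Lewis implication. In: LICS 2021.
\bibitem{Hughes}
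Hughes, G.:
Every world can see a reflexive world. Studia Logica 49 (1990) 175--181.
\bibitem{LV}
Litak, T., Visser, A.:
Lewis meets Brouwer: constructive strict implication. Indagationes Mathematicae 29 (2018) 36--90.
\bibitem{MPS}
Ma, M., Palmigiano, A., Sadrzadeh, M.:
Algebraic semantics and model completeness for intuitionistic public announcement logic. Annals of Pure and Applied Logic 165 (2014) 963--995.
\bibitem{Roy}
Roy, B.:
Nombre chromatique et plus longs chemins d'un graphe. Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle 1 (1967) 129--132.
\end{thebibliography}
\end{document}
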